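# Limits to the Estimation of a Dynamical Map from Unbounded States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that the map governing an ergodic system can be estimated consistently in $L_2$, provided that the states are bounded and either their distribution is comparable to a known reference measure or the system is driven by absolutely continuous noise. We show that in neither setting can a moment condition, however strong, take the place of boundedness.

For noiseless systems, fix a non-atomic reference measure of finite variance. Consider the invariant measures that satisfy Nobel's comparability condition with a constant $M>1$, have a density in $L_r$, and have tails at most twice those of the reference measure. Consistent estimates exist if and only if the reference measure has a finite moment of order $4r/(r-1)$. For $r=1$ this means compact support.

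For dynamical noise, under any prescribed moment condition, no scheme is consistent for all absolutely regular autoregressions with a smooth map and a continuous, compactly supported noise density. More generally, consider a class given by a growth bound on the map, a moment function $\Phi$ with $\Phi(t+1)=O(\Phi(t))$, and a family of moduli of continuity for the noise density. Consistent estimates exist if and only if the squared growth bound is $O(\Phi)$ or the moduli have a common majorant up to constants.

## 1 Introduction

Consistency theorems in nonparametric regression are often proved first for bounded responses. With independent data the restriction is harmless. Stone [16] showed that a single estimate is $L_2$-consistent whenever the response has finite variance.

Nobel [11] obtained analogous results for the map $F$ that governs a stationary ergodic system, with or without dynamical noise. They require neither a mixing rate nor any regularity of $F$, but they do require bounded states. Stationarity makes $F$ square integrable as soon as the state has finite variance, so one might expect a truncation argument to remove the restriction.

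This cannot be done. A consistent estimate must eventually take large values where $F$ has been seen to be large. The same region may hold further stationary mass that the trajectory has not yet reached, and the error on that mass can be arbitrarily great.

### 1.1 Overview

Theorem 1 treats noiseless systems. For non-atomic reference measures of finite variance, it shows that the compact support assumed in [11] is necessary. If the invariant density is known to lie in $L_r$ with $r>1$, compactness can be relaxed to a moment of order $4r/(r-1)$, and no further.

Theorem 2 treats dynamical noise. It identifies two kinds of prior information that can replace boundedness. One is a growth bound on $F$ that the assumed moments make square integrable. The other is a modulus of continuity for the noise density, however weak. Without either, a scheme that works for bounded systems has unbounded error, with probability one, for some system with a smooth map and bounded noise. In particular, Stone's theorem does not extend to nonlinear autoregressions.

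Earlier impossibility results for density and regression estimation from ergodic processes include those of Adams and Nobel [1] and Nobel [10]. They concern bounded variables, and do not apply to the models of [11], where the bounded problem is solvable. Blanchard, Cosson and Hanneke [4] study unbounded losses with no moment restriction, in which case learning can fail even for independent data.

On the positive side, Yakowitz *et al.* [17] prove $L_2$-consistency for Lipschitz regression functions when the response or the covariate is bounded. Steinwart, Hush and Scovel [15] allow unbounded responses, with tuning that depends on the process or on an assumed mixing rate. A fourth moment appears in Györfi *et al.* [8] among sufficient conditions for nearest neighbor regression in metric spaces. We know of no earlier result showing that boundedness is needed in the models of [11].

Several of our tools are borrowed. Waiting until a scheme commits itself, and then altering the process, is the method of Bailey [3] and Ryabko [14]. Markov chains that climb and return to zero are used for this purpose in [14, 7], and tower constructions in [1]. Random signs on a fine partition are a standard source of lower bounds [5]. The estimate of Section 3.1 follows [2, 12] in choosing a partition by means of the reference measure, and its change of measure is familiar from work on covariate shift [9]. The use of averaged conditional densities in Section 4.1 goes back to Györfi [6].

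### 1.2 Outline

Section 2 gives the models and the results of [11]. Noiseless systems are studied in Section 3, and systems with dynamical noise in Section 4. These two sections can be read independently.

## 2 Two Models and Their Estimates

Throughout, $F:\mathbb R^d\to\mathbb R^d$ is Borel measurable. The observed process $X_0,X_1,\ldots$ is stationary and ergodic, with marginal distribution $\mu$ and $E\|X_0\|^2<\infty$.

**Model I: No Noise.** Here $X_i=F^iX_0$, where $F$ preserves $\mu$ and is ergodic.

**Model II: Dynamical Noise.** Here $X_{i+1}=F(X_i)+Z_{i+1}$, where $Z_1,Z_2,\ldots$ are i.i.d., have mean zero, and are independent of $X_0$.

**Definition:** A *scheme* is a sequence of Borel functions $F_n:\mathbb R^d\times\mathbb R^{nd}\to\mathbb R^d$. Its estimates and errors are
$$\hat F_n(u)=F_n(u;X_0,\ldots,X_{n-1}),\qquad \Delta_n=\int\|\hat F_n-F\|^2\,d\mu .$$
The scheme is *strongly consistent* for a process if $\Delta_n\to0$ with probability one, and *weakly consistent* if $\Delta_n\to0$ in probability. It is *consistent in measure* if $E\int\min(1,\|\hat F_n-F\|)\,d\mu\to0$. Each property implies the next.

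In both models $F(X_0)=E(X_1|X_0)$, so $F\in L_2(\mu)$. Therefore
$$\limsup_n\int\|\hat F_n\|^2d\mu=\infty\quad\text{implies}\quad\limsup_n\Delta_n=\infty. \tag{1}$$

As in [11], $\mathcal D(\mu_0,M)$ denotes the set of probability measures $\mu$ equivalent to $\mu_0$ for which $\int(d\mu_0/d\mu)\,d\mu_0\le M^2$.

**Theorem A** (Nobel [11]) *(i) If $\mu_0$ has compact support and $M>1$, some scheme is strongly consistent for every process of Model I with $\mu\in\mathcal D(\mu_0,M)$. (ii) Some scheme is strongly consistent for every bounded process of Model II whose noise has a density.*

Our positive results use histograms. Let $\pi_0=\{\mathbb R^d\}$. For $l\ge1$ let $\pi_l$ consist of the dyadic cubes of side $2^{-l}$ in $[-l,l)^d$, together with the complement of that box. Let $\hat\mu_n$ be the empirical measure of $X_1,\ldots,X_n$. The *histogram* of responses $Y_1,\ldots,Y_n$ on a partition equals, on each cell $A$, the average of those $Y_i$ for which $X_i\in A$. It is zero on empty cells. Our responses will be functions of $X_{i+1}$, and we ignore the resulting shift in the sample size.

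## 3 Unbounded Systems without Noise

Let $1\le r\le\infty$, and let $r'=r/(r-1)$ be the conjugate exponent.

**Definition:** Let $\mathcal E_r(\mu_0,M)$ be the family of systems $(\mu,F)$ of Model I such that $\mu\in\mathcal D(\mu_0,M)$, $d\mu/d\mu_0\in L_r(\mu_0)$, and
$$\mu\{\|x\|>t\}\le2\,\mu_0\{\|x\|>t\}\quad\text{for all }t\ge0. \tag{2}$$

**Theorem 1** *Let $\mu_0$ be a non-atomic probability measure on $\mathbb R^d$ with finite second moment, and let $M>1$.*

*(a) If $\|x\|\in L_{4r'}(\mu_0)$, there is a scheme, depending only on $\mu_0$ and $M$, that is strongly consistent throughout $\mathcal E_r(\mu_0,M)$.*

*(b) Otherwise no scheme is weakly consistent throughout $\mathcal E_r(\mu_0,M)$. In fact, if a scheme is consistent in measure throughout this family, then for some member $\limsup_n\Delta_n=\infty$ with probability one.*

**Examples:** For bounded densities the critical moment is the fourth, and for square integrable densities it is the eighth. When $r=1$ the integrability condition is vacuous, and the criterion is that $\mu_0$ have compact support. Thus Theorem A(i) fails for a Gaussian reference measure, for every $M>1$, even under the tail bound (2).

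### 3.1 Proof of Theorem 1(a)

Let $k_n$ be the largest $k\le n$ such that
$$\sum_{A\in\pi_k:\ \mu_0(A)>0}\frac{\mu_0(A)^2}{\hat\mu_n(A)}\le4M^2,$$
and let $\hat F_n$ be the histogram of $X_{i+1}=F(X_i)$ on $\pi_{k_n}$. For fixed $k$ the sum converges almost surely to $\sum\mu_0(A)^2/\mu(A)$. This is at most $M^2$ by the Cauchy–Schwarz inequality, so $k_n\to\infty$. The same inequality gives
$$\int h\,d\mu_0\le M\Big(\int h^2d\mu\Big)^{1/2},\qquad \int h\,d\mu_0\le2M\Big(\int h^2d\hat\mu_n\Big)^{1/2}. \tag{3}$$
The first bound holds for all $h\ge0$, and the second for those that are constant on the cells of $\pi_{k_n}$.

Put $p=2r'$ if $r>1$, and $p=2$ if $r=1$. By (2) and the invariance of $\mu$, we have $F\in L_{2p}(\mu)$. Given $\epsilon>0$, choose $\psi$ constant on the cells of some $\pi_j$ with $\int\|F-\psi\|^{2p}d\mu<\epsilon^2$. By Jensen's inequality and the ergodic theorem, almost surely for large $n$,
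$$\int\|\hat F_n-\psi\|^{2p}d\hat\mu_n\le\int\|F-\psi\|^{2p}d\hat\mu_n<\epsilon^2 .$$
Then (3) gives $\int\|\hat F_n-\psi\|^pd\mu_0\le2M\epsilon$ and $\int\|F-\psi\|^pd\mu_0\le M\epsilon$. Hence $\hat F_n\to F$ in $L_p(\mu_0)$ almost surely.

If $r>1$, Hölder's inequality now gives $\Delta_n\to0$. If $r=1$, the estimates are uniformly bounded and converge in $\mu$-measure, with the same conclusion. ♣

### 3.2 Proof of Theorem 1(b)

We work modulo null sets and use three standard facts of ergodic theory (see [13]).

- Non-atomic finite Borel measures of equal mass are isomorphic. In particular, each has an ergodic automorphism.
- Induced maps of an ergodic automorphism, and towers of finite measure over it, are ergodic automorphisms.
- (Rokhlin's lemma.) For an ergodic automorphism $T$ of a non-atomic finite measure and any $n$, there is a set $B$ such that $B,TB,\ldots,T^{n-1}B$ are disjoint and the complement of their union has arbitrarily small measure.

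The support of $\mu_0$ is unbounded. Fix $R$ and $0<\epsilon<1/4$ such that $1+\epsilon\le M$ and both $\{\|x\|\le R\}$ and its complement have $\mu_0$-measure at least $2\epsilon$.

**Step 1: A base system.** Let $D_j=\{2^j\le\|x\|<2^{j+1}\}$ and $b_j=\mu_0(D_j)$, keeping only the infinitely many $j\geq 1$ with $b_j>0$. If $r'<\infty$ then $\sum_j2^{4r'j}b_j=\infty$. Hence there is a square summable sequence $c_j\ge0$ with $\sum_jc_j4^{r'j}\sqrt{b_j}=\infty$. If $r'=\infty$, take $c_j=0$.

Put $a_j=b_j+c_j\sqrt{b_j}$. After discarding finitely many indices, we have $2^j>R$ and
$$\sum_ja_j\le\sum_ja_j^2/b_j\le\epsilon .$$
Choose disjoint sets $A_j\subseteq\{\|x\|\le R\}$ with $\mu_0(A_j)=a_j$, and write $A=\bigcup A_j$ and $D=\bigcup D_j$. Let $f_0=b_j/a_j$ on $A_j$ and $f_0=1$ off $A$, and put $m=f_0\mu_0$. Then
$$f_0\le1,\qquad\int f_0^{-1}d\mu_0\le1+\epsilon,\qquad m(A^c)\ge1-\epsilon,\qquad m(A_j)=m(D_j). \tag{4}$$

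Let $S'$ be an ergodic automorphism of $m$ restricted to $A^c$. Let $\iota:A\to D$ be an $m$-preserving isomorphism with $\iota A_j=D_j$. Define $S=\iota$ on $A$, $S=\iota^{-1}S'$ on $S'^{-1}D$, and $S=S'$ elsewhere. This is a tower over $S'$, hence an ergodic automorphism of $m$.

On $A_j$ we have $4^j\le\|S\|^2<4^{j+1}$. So $\|S\|^2$ has infinite $L_{r'}(\mu_0)$ norm on $\bigcup_{j\ge J}A_j$, for every $J$. By duality, for all $J$ and $k$ there are a finite union $E_k$ of sets $A_j$ with $j\ge J$, and a function $\phi_k\ge0$ vanishing off $E_k$, such that
$$\|\phi_k\|_{L_r(\mu_0)}\le\epsilon2^{-k},\qquad 4^k\le\int\|S\|^2\phi_k\,d\mu_0<\infty. \tag{5}$$

**Step 2: Systems with hidden mass.** We will choose disjoint sets $E_k$ as in (5), subsets $H_k\subseteq E_k$, and disjoint sets $B_k\subseteq A^c$. For $1\le k\le\infty$ put
$$m_k=m+\sum_{j<k}\phi_jI_{H_j}\,\mu_0,\qquad\mu_k=m_k/m_k(\mathbb R^d).$$
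Each $H_j$ will be cut into $N_j$ pieces, each of $m_{j+1}$-measure $m(B_j)$. We then fix a chain of measure preserving isomorphisms $B_j\to H_{j,1}\to\cdots\to H_{j,N_j}$.

Let $S_k$ be the map induced by $S$ on the complement of $\bigcup_{j<k}H_j$. Define $T_k$ as follows. For $j<k$, a point $x\in B_j$ moves along its chain, and from the end of the chain to $S_kx$. Elsewhere $T_k=S_k$. Thus $T_k$ is a tower over $S_k$, and is an ergodic automorphism of $m_k$.

Every $(\mu_k,T_k)$, including $k=\infty$, belongs to $\mathcal E_r(\mu_0,M)$. Indeed, by (4) and (5) its density lies in $L_r$, the mass of $m_k$ lies in $[1-\epsilon,1+\epsilon]$, and $\int(d\mu_0/d\mu_k)\,d\mu_0\le(1+\epsilon)^2\le M^2$. Condition (2) holds because
$$m_k\{\|x\|>t\}\le\mu_0\{\|x\|>t\}+\epsilon I\{t<R\}\le\tfrac32\,\mu_0\{\|x\|>t\}.$$

The construction has two further properties. First, $T_k=S$ on $E_k$, since $SE_k\subseteq D$. Second, if neither $y$ nor $T_ky$ lies in $\bigcup_{j\ge k}(H_j\cup B_j)$, then $T_\infty y=T_ky$.

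**Step 3: Choice of the sets.** Fix a scheme that is consistent in measure throughout the family, and set $n_0=1$. At stage $k$ the system $(\mu_k,T_k)$ has already been determined. Choose $E_k$ and $\phi_k$ as in (5), with $E_k$ disjoint from its predecessors and $m(E_k)\le2^{-k}/n_{k-1}$.

Apply the scheme to $(\mu_k,T_k)$. Since $T_k=S$ on $E_k$ and $\mu_k$ is equivalent to $\mu_0$, dominated convergence gives $n_k>n_{k-1}$ such that
$$\int\big(\|S\|^2-\|\hat F_{n_k}\|^2\big)_+\,\phi_k\,d\mu_0\le1 \tag{6}$$
for all initial states outside a set of $m_k$-measure at most $2^{-k}$.

Take a Rokhlin tower of height $n_k$ for $T_k$ that carries at least half of the integral in (5). Cut its base into $2^k$ sets of equal measure. One of the resulting columns, say $Q_k$, carries at least $2^{k-1}$ of that integral. Put $H_k=E_k\cap Q_k$, so that
$$\int_{H_k}\|S\|^2\phi_k\,d\mu_0\ge2^{k-1}. \tag{7}$$
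Finally, take $N_k$ so large that $m_{k+1}(H_k)/N_k\le2^{-k-1}/n_k$. Choose $B_k\subseteq A^c$, disjoint from its predecessors, with $m(B_k)=m_{k+1}(H_k)/N_k$. By (4) there is room to do so.

**Step 4: Failure of the scheme.** Consider the first $n_k$ points of a $T_k$-trajectory. A trajectory can enter $Q_k$ only through its base. So the initial states for which these points meet $Q_k$ have $m_k$-measure at most $2m_k(Q_k)\le3\cdot2^{-k}$. Those for which they meet $\bigcup_{j>k}H_j\cup\bigcup_{j\ge k}B_j$ have $m_k$-measure at most
$$n_k\sum_{j>k}m(E_j)+n_k\sum_{j\ge k}m(B_j)\le2\cdot2^{-k}.$$
For every other initial state, $T_k$ and $T_\infty$ produce the same $n_k$ observations.

The measures $m_k$ and $m_\infty$ agree off $\bigcup_{j\ge k}H_j$, a set of $m_\infty$-measure at most $3\cdot2^{-k}$. Hence the estimate computed from the $T_\infty$-trajectory satisfies (6) for all initial states outside a set of $m_\infty$-measure at most $9\cdot2^{-k}$. By (7) and the Borel–Cantelli lemma, almost surely for large $k$,
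$$\int\|\hat F_{n_k}\|^2dm_\infty\ge\int_{H_k}\|\hat F_{n_k}\|^2\phi_k\,d\mu_0\ge2^{k-1}-1 .$$
Now apply (1) to the system $(\mu_\infty,T_\infty)$. ♣

## 4 Unbounded Systems with Dynamical Noise

**Definition:** A *modulus* is a concave, non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A family $\Omega$ of moduli is *dominated* if there is a modulus $\omega^*$ such that each $\omega\in\Omega$ satisfies $\omega(\delta)=O(\omega^*(\delta))$ as $\delta\to0$. For a density $q$ on $\mathbb R^d$ put
$$\omega_q(\delta)=\sup_{\|h\|\le\delta}\int|q(x+h)-q(x)|\,dx .$$

Every bounded non-decreasing function that vanishes at $0+$ lies below a modulus. In particular this is true of every $\omega_q$. The family of all moduli is not dominated, as one sees by considering $\sqrt{\omega^*}$.

**Definition:** Let $G:[0,\infty)\to[1,\infty]$ and $\Phi:[0,\infty)\to[1,\infty)$ be non-decreasing, with $G(t)\ge1+t$ and $\Phi(t)\ge1+t^2$. Let $\Omega$ be a non-empty family of moduli. Let $\mathcal N(G,\Phi,\Omega)$ be the family of processes of Model II such that

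- $\|F(x)\|\le G(\|x\|)$ for all $x$;
- $E\Phi(\|X_0\|)<\infty$;
- the noise has a density $q$, and $\omega_q=O(\omega)$ for some $\omega\in\Omega$.

Call a process of Model II *tame* if it is absolutely regular ($\beta$-mixing), $F$ is infinitely differentiable, and $q$ is continuous, even and compactly supported.

**Theorem 2** *(a) Suppose that $G(t)^2=O(\Phi(t))$ as $t\to\infty$, or that $\Omega$ is dominated. Then some scheme is strongly consistent throughout $\mathcal N(G,\Phi,\Omega)$.*

*(b) Suppose that $\limsup_{t\to\infty}G(t)^2/\Phi(t+1)=\infty$ and that $\Omega$ is not dominated. If a scheme is consistent in measure for every bounded tame member of $\mathcal N(G,\Phi,\Omega)$, then for some tame member $\limsup_n\Delta_n=\infty$ with probability one.*

*In particular, if $\Phi(t+1)=O(\Phi(t))$, the condition in (a) is necessary and sufficient for the existence of a weakly, or a strongly, consistent scheme.*

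Take $G\equiv\infty$ and let $\Omega$ contain all moduli. Since $\Phi$ may be enlarged at will, part (b) shows that no moment condition can replace boundedness in Theorem A(ii).

**Corollary 1** *Let $\Phi:[0,\infty)\to[0,\infty)$ be any non-decreasing function. No scheme is weakly consistent for all tame processes with $E\Phi(\|X_0\|)<\infty$.*

**Examples:** Suppose that $\|F(x)\|\le(1+\|x\|)^a$ and $E\|X_0\|^b<\infty$, where $a\ge1$ and $b\ge2$, and that the noise density is arbitrary. Consistent estimation is possible exactly when $b\ge2a$, although $F\in L_2(\mu)$ in every case.

On the other hand, finite variance suffices, with no condition on $F$, if the noise density is known or is known to have bounded variation.

### 4.1 Proof of Theorem 2(a)

Let $l_n$ be the largest $l$ with $|\pi_l|\le n^{1/4}$. Let $Q_n=[-l_n,l_n)^d$, and let $\delta_n$ be the diameter of the cubes of $\pi_{l_n}$. Below, $A$ ranges over these cubes and $\lambda$ is Lebesgue measure.

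Fix a coordinate, and let $g$ and $Y_i$ be that coordinate of $F$ and $X_{i+1}$. For a positive integer $K$, let $Y_i^K$ be $Y_i$ clipped to $[-K,K]$, and put $g_K(x)=E(Y_i^K|X_i=x)$. Let $\hat g$ and $\hat g_K$ be the histograms of $Y_i$ and $Y_i^K$ on $\pi_{l_n}$. A bar denotes averaging over each cube with respect to $\lambda$, and a tilde denotes averaging over each cell with respect to $\mu$.

If $p$ is a mixture of translates of $q$, then $\omega_p\le\omega_q$. On a grid of cubes of side $s$ we have $|p(x)-\bar p(x)|\le s^{-d}\int_{[-s,s]^d}|p(x+h)-p(x)|\,dh$. Hence, for cubes of diameter $\delta$,
$$\int|p-\bar p|\,d\lambda\le2^d\omega_q(\delta). \tag{8}$$
This applies to the density $f(x)=Eq(x-F(X_0))$ of $\mu$, and to
$$f_n(x)=\frac1n\sum_{i=1}^nq(x-F(X_{i-1})).$$
By the ergodic theorem, Fubini's theorem and Scheffé's lemma, $\int|f_n-f|\,d\lambda\to0$ almost surely.

Each of the sequences
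$$(Y_i^K-g_K(X_i))I_A(X_i),\qquad g_K(X_i)I_A(X_i)-\int_Ag_K(x)\,q(x-F(X_{i-1}))\,dx$$
consists of martingale differences bounded by $2K$. By the Azuma–Hoeffding inequality, the average of $n$ terms exceeds $Kn^{-1/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/8)$. The same holds for the second sequence with $g_K$ and $K$ replaced by $1$. So almost surely, for large $n$, all $A$ and all $K\le n$,
$$\Big|\hat\mu_n(A)-\int_Af_n\,d\lambda\Big|\le n^{-1/3},\qquad\Big|\int_A\hat g_K\,d\hat\mu_n-\int_Ag_Kf_n\,d\lambda\Big|\le2Kn^{-1/3}.$$
In particular,
$$\sum_A|\hat\mu_n(A)-\mu(A)|\to0 . \tag{9}$$

Put $e_n=3n^{-1/12}+2^d\omega_q(\delta_n)$. Since $\int_A(g_K-\bar g_K)p\,d\lambda=\int_Ag_K(p-\bar p)\,d\lambda$, summing over $A$ and using (8) with $p=f_n$ and $p=f$ gives
$$\int_{Q_n}|\hat g_K-\bar g_K|\,d\hat\mu_n\le Ke_n,\qquad\int_{Q_n}|\tilde g_K-\bar g_K|\,d\mu\le Ke_n . \tag{10}$$
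In $L_2(\mu)$ we have $g_K\to g$ as $K\to\infty$, and $\tilde g\to g$ as $n\to\infty$. Moreover, averaging with respect to $\mu$ is a contraction. The second bound in (10) therefore shows that
$$\int_{Q_n}|\bar g_{K_n}-g|^2d\mu\to0\quad\text{whenever }K_n\to\infty\text{ and }K_n^2e_n\to0 . \tag{11}$$

**Case 1: $G^2=O(\Phi)$.** Choose $K_n$ as in (11). This sequence is used only in the analysis. By (10) and the ergodic theorem,
$$\int_{Q_n}|\hat g-\bar g_{K_n}|\,d\hat\mu_n\le K_ne_n+\frac1n\sum_{i=1}^n|Y_i|\,I\{|Y_i|>K_n\}\to0 .$$
The integrand on the left is constant on cubes. So (9) and (11) show that, almost surely, $\hat g\to g$ in $\mu$-measure.

Let $\hat F_n(x)$ be the projection of the vector valued histogram at $x$ onto the ball of radius $G(\|x\|)$ about the origin. Projection does not increase the distance to $F(x)$, and $\|\hat F_n(x)-F(x)\|\le2G(\|x\|)\in L_2(\mu)$. Dominated convergence gives $\Delta_n\to0$.

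**Case 2: $\Omega$ is dominated by $\omega^*$.** Put $e_n^*=n^{-1/12}+\omega^*(\delta_n)$, so that $e_n=O(e_n^*)$, and put $\theta_n=(e_n^*)^{1/(2d)}$. Choose integers $K_n\to\infty$, depending only on $\omega^*$ and $d$, with
$$K_n^3\big(\sqrt{e_n^*}+\omega^*(\theta_n)\big)\to0 .$$
Let $C_n$ be the union of the cubes with $\hat\mu_n(A)\ge\lambda(A)/K_n$. Estimate $g$ by $\hat g_{K_n}I_{C_n}$.

The function $\psi_n=|\hat g_{K_n}-\bar g_{K_n}|^2I_{C_n}$ is at most $4K_n^2$, and (10) gives $\int\psi_n\,d\lambda\le2K_n^3e_n$. Averaging $f$ over a grid of cubes of diameter $\theta_n$ gives a density bounded by $(\sqrt d/\theta_n)^d$. By (8),
$$\int\psi_n\,d\mu\le2^{d+2}K_n^2\,\omega_q(\theta_n)+2(\sqrt d/\theta_n)^dK_n^3e_n\to0 .$$
For each integer $R$, (9) gives $\mu([-R,R)^d\setminus C_n)\le(2R)^d/K_n+o(1)$. Thus $\mu(C_n^c)\to0$, and so $\int_{C_n^c}g^2d\mu\to0$. Together with (11), these bounds prove strong consistency. ♣

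### 4.2 A Family of Autoregressions

Assume the hypotheses of Theorem 2(b). The processes below move among a discrete set of sites, and are observed through bounded noise. Certain sites, called gates, are mapped far away. Beside a gate we may place a trap, which is rarely entered and rarely left. A fine structure in the noise density makes the observations at the gate and at the trap interlace without overlapping.

We take $d=1$. For $d>1$, append independent noise coordinates with a fixed smooth even density supported in the unit ball, let the added components of $F$ vanish, and multiply the measure $\nu_k$ of Section 4.3 by this noise distribution. Nothing else changes.

After multiplying the state by 16, we may assume that $G(t)\ge t+16$ and $\limsup G(t)^2/\Phi(t+16)=\infty$. Set $x_1=0$ and $y_1=8$. Choose multiples of 8, $y_1<x_2<y_2<x_3<\cdots$, such that
$$y_k\le G(x_k),\qquad y_k^2\ge32^k\,\Phi(x_k+8)\qquad(k\ge2). \tag{12}$$

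A *configuration* consists of a depth $D\in\{1,2,\ldots,\infty\}$, a set $\mathcal K\subseteq\{k:1\le k<D\}$ of *active* indices, and signs $\sigma_k\in\{-1,1\}^{N_k}$ for $k\in\mathcal K$. The positive integers $N_k,\alpha_k,\beta_k,\gamma_k$, with $\beta_k>\alpha_k$, will be chosen in Section 4.3.

**The noise.** Put $t_j=1-4^{-j}$ and $\eta_j=7\cdot8^{-j}$ for $j\ge1$. Fix a smooth density $\kappa\le2$ with compact support in $(0,1)$. Given $N_j$, fix a smooth density $\kappa_j\le3$ on $(0,1)$ that vanishes near every multiple of $1/N_j$ and satisfies $\int|\kappa_j-\kappa|\le1/N_j$. Let
$$Z=s\,(t_J+4^{-J-1}U),$$
where $P(J=j)=\eta_j$ and $s$ is a fair sign independent of $(J,U)$. Given $J=j$, the variable $U$ is defined as follows.

- If $j$ is not active, $U=\pm V$, where $V$ has density $\kappa$ and the sign is fair and independent of $V$.
- If $j$ is active, $U=\sigma_j(\lceil N_jV\rceil)\,V$, where $V$ has density $\kappa_j$.

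In both cases $U$ has a smooth density, bounded by 3, with compact support in $(-1,1)$. In the active case the supports of $U$ and $-U$ are disjoint.

Let $\Lambda_j$ be the support of $Z$ given $J=j$, and put $\Lambda_\infty=\{-1,1\}$. These sets are disjoint, and their union $\Lambda$ is the support of $Z$. The density $q$ of $Z$ is even. It is continuous because $\eta_j4^j\to0$.

**Lemma 1** *If $k$ is active, then $\Lambda$ and $\Lambda+2t_k$ are disjoint.*

**Proof:** Otherwise, by symmetry, $z+z'=2t_k\ge3/2$ for some $z,z'\in\Lambda$. Both are then positive, and $(1-z)+(1-z')=2\cdot4^{-k}$. A positive point of $\Lambda_j$ lies at a distance between $\frac34 4^{-j}$ and $\frac54 4^{-j}$ from 1. If either point has index $j<k$, the sum is at least $3\cdot4^{-k}$. If both indices are at least $k$ and one exceeds $k$, the sum is at most $\frac{25}{16}4^{-k}$. So both indices equal $k$, and the corresponding values of $U$ sum to zero. This is impossible when $k$ is active. ♣

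**The map.** There are three kinds of sites.

- The *rungs* are $0$ and the multiples of 8 in $[y_k,x_{k+1}]$, for finite $k\le D$.
- The *gates* are $a_k=x_k+3$, for finite $k\le D$.
- The *traps* are $b_k=a_k+2t_k$, for $k\in\mathcal K$.

For a site $w$ and $1\le j\le\infty$, define the next site $\tau(w,j)$ by the following table.

| Site $w$ | Next site $\tau(w,j)$ |
|---|---|
| a rung other than the $x_k$ | $w+8$ |
| $x_k$ with $k\le D$ | $a_k$ if $j=\alpha_k$; $b_k$ if $j=\beta_k$ and $k\in\mathcal K$; otherwise $0$ |
| $x_{D+1}$, when $D<\infty$ | $0$ |
| $a_k$ | $y_k$ |
| $b_k$ | $0$ if $j=\gamma_k$; otherwise $b_k$ |

By Lemma 1 the sets $w+\Lambda$ are disjoint. Define $F(w+z)=\tau(w,j)$ for $z\in\Lambda_j$. Each $\tau(w,\cdot)$ is constant apart from at most two finite indices. So the domain of $F$ is a locally finite union of disjoint compact sets, on each of which $F$ is constant. Also $\tau(w,j)\le G(|x|)$ whenever $|x-w|\le2$. Using bump functions with disjoint supports, extend $F$ to a smooth function on $\mathbb R$ with $0\le F(x)\le G(|x|)$.

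**The process.** Take independent copies $(Z_i,J_i)$ of $(Z,J)$, and an independent initial site $W_0$. Set
$$W_{i+1}=\tau(W_i,J_i),\qquad X_i=W_i+Z_i .$$
Then $X_{i+1}=F(X_i)+Z_{i+1}$. The Markov chain $\{W_i\}$ is irreducible, and it is aperiodic because it can remain at 0.

Let $v(w)$ be the expected number of visits to $w$ in an excursion from 0, so that $v(0)=1$. Put $p_k=\eta_{\alpha_1}\cdots\eta_{\alpha_k}$ and $p_0=1$. Then $v=p_k$ at $a_k$ and at the rungs in $[y_k,x_{k+1}]$, while $v(b_k)=p_{k-1}8^{\gamma_k-\beta_k}$. These weights are the same in every configuration that contains the site in question. We will arrange that
$$p_k\,x_{k+1}\Phi(x_{k+1}+8)\le2^{-k}, \tag{13}$$
$$2^{-k-3}\le p_{k-1}8^{\gamma_k-\beta_k}\,\Phi(x_k+8)\le2^{-k}. \tag{14}$$
It follows that $1\le\sum_wv(w)\le3$ and $\sum_wv(w)\Phi(w+2)<\infty$.

The chain is therefore positive recurrent, with stationary distribution $\rho$ proportional to $v$. Let $W_0$ have distribution $\rho$. Then $\{X_i\}$ is a stationary Markov chain whose transition probabilities converge to $\mu$ in total variation from $\mu$-almost every state. Hence it is absolutely regular, and so it is ergodic and tame. It satisfies the growth and moment conditions, and it is bounded when $D<\infty$.

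Finally, choose a strictly increasing sequence $\ell_k\to\infty$ with $\ell_k\ge4^{k+1}\int|\kappa_k'|$. Conditioning on $J$ and using $\sum_j\eta_j4^j<\infty$ gives
$$\omega_q(\delta)\le C\delta+\sum_{k\in\mathcal K}\eta_k\min(2,\ell_k\delta). \tag{15}$$
Since $\delta=O(\omega(\delta))$ for every modulus, each configuration of finite depth gives a bounded tame member of $\mathcal N(G,\Phi,\Omega)$.

### 4.3 Proof of Theorem 2(b)

Fix a scheme that is consistent in measure for the bounded tame members of the family.

**Step 1: Choice of the parameters.** Let $\nu_k$ be the distribution of $a_k+t_k+4^{-k-1}U$ when $U$ has density $\kappa(|u|)/2$. Set $n_0=1$. At stage $k$, first choose $\alpha_k$ so large that (13) holds and $\eta_{\alpha_k}\le2^{-k}/n_{k-1}$.

The configurations of depth $k$ are now determined, and there are finitely many of them. In each one the index $k$ is inactive. So $\nu_k$ is absolutely continuous with respect to $\mu$, and $F=y_k$ on the support of $\nu_k$. Choose $n_k>n_{k-1}$ such that the event
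$$\mathcal A_k=\Big\{\nu_k\{u:|\hat F_{n_k}(u)|<y_k/2\}\le1/8\Big\}$$
has probability at least $1-2^{-k}$ in every configuration of depth $k$.

Next choose the integer $\gamma_k-\beta_k$ so that (14) holds. Then take $\beta_k>\alpha_k$ so large that $\gamma_k\ge1$ and $\eta_{\beta_k}\le2^{-k}/n_k$. Put $N_k=2^{k+2}n_k^2$, and fix $\kappa_k$ and $\ell_k$. This completes stage $k$.

**Step 2: Choice of the active set.** Some $\omega\in\Omega$ is such that the set
$$\mathcal K=\{k:\omega(1/\ell_k)\ge4^{-k}\}$$
is infinite. If not, monotonicity would place each $\omega\in\Omega$, near zero, below the function equal to $4^{-k}$ on $(1/\ell_{k+1},1/\ell_k]$, and $\Omega$ would be dominated.

For $k\in\mathcal K$, concavity and monotonicity give $\omega(\delta)\ge4^{-k}\min(1,\ell_k\delta)$. So (15) gives $\omega_q=O(\omega)$. The configuration with infinite depth and active set $\mathcal K$ is therefore a tame member of $\mathcal N(G,\Phi,\Omega)$, whatever its signs. Choose these signs independently and uniformly at random.

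**Step 3: The trap cannot be detected in time.** Fix $k\in\mathcal K$ and the signs $\sigma_j$ with $j<k$. Average over the remaining signs. We couple the first $n_k$ observations with those from the configuration of depth $k$ that has the same active indices and signs below $k$.

(i) The stationary site distribution at depth $k$ is $\rho$ conditioned on the sites present at that depth. By (13) and (14), the other sites have total weight at most $3\cdot2^{-k}$. So the initial sites can be made equal except with probability at most $3\cdot2^{-k}$.

(ii) Use the same variables $(s_i,J_i)$ in both systems. The two site sequences can then separate only if $J_i\in\{\alpha_{k+1},\beta_k\}$ for some $i<n_k$. This has probability at most $2\cdot2^{-k}$.

(iii) Call $i<n_k$ *new* if $J_i\in\mathcal K$ and $J_i\ge k$. At the other times use the same $U_i$. At the new times, the variables $V_i$ of the two systems can all be made equal except with probability at most $n_k/N_k\le2^{-k}$.

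(iv) Since $\kappa_j\le3$, the probability that two new times have the same pair $(J_i,\lceil N_{J_i}V_i\rceil)$ is at most $3n_k^2/(2N_k)\le2^{-k}$. When these pairs are distinct, the signs used at the new times are conditionally independent and fair. They can then be matched with the signs in the system of depth $k$.

The observations thus agree except with probability at most $7\cdot2^{-k}$. Hence $P(\mathcal A_k^c)\le8\cdot2^{-k}$, on average over the signs. By the Borel–Cantelli lemma and Fubini's theorem, the signs can be fixed so that, with probability one, $\mathcal A_k$ occurs for all large $k\in\mathcal K$.

**Step 4: The error on the trap.** Consider a fresh state $W+Z$ with distribution $\mu$. With probability $\rho(b_k)\eta_k/2$ it has $W=b_k$, $s=-1$ and $J=k$. It then equals
$$a_k+t_k-4^{-k-1}U,$$
where $-U$ has density at most $\kappa_k(|u|)$. Its conditional probability of lying in a set $B$ is therefore at most $2\nu_k(B)+2/N_k$. As $N_k\ge8$, on the event $\mathcal A_k$ this state has conditional probability at least $1/2$ of lying where $|\hat F_{n_k}|\ge y_k/2$.

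By (12), (14) and the bound $\sum v\le3$, on $\mathcal A_k$ with $k\in\mathcal K$ and $k\ge2$,
$$\int|\hat F_{n_k}|^2d\mu\ \ge\ \frac{\rho(b_k)\eta_k}{2}\cdot\frac12\cdot\frac{y_k^2}{4}\ \ge\ \frac{2^k}{64}.$$
Since $\mathcal K$ is infinite, (1) completes the proof. ♣

## References

[1] Adams, T.M. and Nobel, A.B. (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26:794–804.

[2] Adams, T.M. and Nobel, A.B. (2001). Finitary reconstruction of a measure preserving transformation. *Israel J. Math.*, 126:309–326.

[3] Bailey, D.H. (1976). *Sequential Schemes for Classifying and Predicting Ergodic Processes*. Ph.D. Thesis, Stanford University.

[4] Blanchard, M., Cosson, R., and Hanneke, S. (2022). Universal online learning with unbounded losses: memory is all you need. arXiv:2201.08903.

[5] Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

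[6] Györfi, L. (1981). Strongly consistent density estimate from ergodic sample. *J. Multivariate Anal.*, 11:81–84.

[7] Györfi, L., Morvai, G., and Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory*, 44:886–892.

[8] Györfi, L., Pestov, V.G., Walk, H., and Weiss, R. (2026). On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[9] Ma, C., Pathak, R., and Wainwright, M.J. (2022). Optimally tackling covariate shift in RKHS-based nonparametric regression. arXiv:2205.02986.

[10] Nobel, A.B. (1999). Limits to classification and regression estimation from ergodic processes. *Ann. Stat.*, 27:262–273.

[11] Nobel, A.B. (2001). Consistent estimation of a dynamical map. In *Nonlinear Dynamics and Statistics*, A.I. Mees editor, Birkhäuser, Boston.

[12] Nobel, A.B. and Adams, T.M. (2001). Estimating a function from ergodic samples with additive noise. *IEEE Trans. Inform. Theory*, 47:2895–2902.

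[13] Petersen, K. (1989). *Ergodic Theory*. Cambridge Univ. Press.

[14] Ryabko, B.Ya. (1988). Prediction of random sequences and universal coding. *Problems Inform. Transmission*, 24:87–96.

[15] Steinwart, I., Hush, D., and Scovel, C. (2009). Learning from dependent observations. *J. Multivariate Anal.*, 100:175–194.

[16] Stone, C. (1977). Consistent nonparametric regression. *Ann. Stat.*, 5:595–620.

[17] Yakowitz, S., Györfi, L., Kieffer, J., and Morvai, G. (1999). Strongly-consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivariate Anal.*, 71:24–41.
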